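# Limits of More Robust Doubly Robust Evaluation with an Inexact Behavior Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

The more robust doubly robust (MRDR) estimator of Farajtabar, Chow and Ghavamzadeh fits the model in a doubly robust estimator by minimizing variance, with the behavior policy known. We ask how much of this survives when the probabilities of finitely many actions are known only to relative error $\varepsilon$. In contextual bandits, we compute the least worst-case variance inflation among smooth per-sample losses that preserve double robustness. It equals one exactly for deterministic evaluation policies and is infinite for policies with full support. We then bound all estimators, for horizon $T$ and finite model classes. Suppose some model has excess variance at most $\sigma^2$ and weighted state-value error at most $\tau$, with $\sigma+\tau\le\sqrt T/6$. As $\varepsilon^2T\to0$, the large-sample minimax error, in the worst case over policies and classes, is

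$$(1+o(1))\;\varepsilon\sqrt T\max_{0\le u\le1}\sqrt{1-u^2}\,(\sigma+\varepsilon\tau u)\;\asymp\;\sqrt T(\varepsilon\sigma+\varepsilon^2\tau).$$

The second term disappears if the good model is given, so it is the cost of finding that model. Finally, for known $\varepsilon\le1/4$ and bounded $\varepsilon^2T$, a clipping step brings MRDR to this order, up to sampling error. With high probability, it leaves MRDR unchanged when the behavior policy is exact.

## 1 Introduction

Off-policy evaluation (OPE) estimates what a policy would earn from trajectories that another policy produced. The action probabilities of that behavior policy are often only approximate, because they were fitted to records or logged imperfectly. Doubly robust (DR) estimators (Dudík et al., 2011; Jiang & Li, 2016) are designed for this situation, since a correct value model compensates for incorrect probabilities.

Farajtabar et al. (2018) proposed to fit the model so that the DR estimator has the least variance. They assume that the behavior policy is known, remark that their MRDR estimator can be extended beyond this case, and leave the extension to future work. Three lines of research bear on it.

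**1) Variance-minimizing models.** The idea comes from the missing-data literature (Rubin & van der Laan, 2008; Cao et al., 2009). Kallus & Uehara (2019) strengthened its efficiency guarantees in OPE, and Mou et al. (2022) gave a finite-sample theory for weighted model fitting. Both take the behavior policy as known.

**2) Efficiency together with double robustness.** Tan (2006, 2007) compared two variance-optimal regression estimators, only one of which is doubly robust. Cao et al. (2009) obtain both properties by weighted least squares, in a setting that corresponds to a deterministic evaluation policy. Rotnitzky et al. (2012) treat more general targets through estimating equations. These constructions do not tell us what a loss function can achieve for a stochastic policy.

**3) Lower bounds with approximate nuisances.** Following Balakrishnan et al. (2023), Jin & Syrgkanis (2025a,b) proved that the product of the propensity error and the total model error is unavoidable. Gu et al. (2026) and Hu & Simchi-Levi (2026) separate approximation error from stochastic error in partially linear models. MRDR calls for a different separation, because it minimizes one part of the model error and ignores the rest.

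In this paper, we determine how far MRDR can be extended to an inexact behavior policy. We first show that it is not doubly robust for stochastic evaluation policies. We then find the exact variance price of restoring double robustness with a smooth per-sample loss in bandits. Next, we prove a lower bound for all estimators in reinforcement learning (RL), in which the ignored part of the model error returns at second order. For finite classes, the constant in this bound is sharp as $\varepsilon^2T\to0$. Finally, we give a finite-sample safeguard for MRDR. To our knowledge, the exact price, the second-order term and the sharp constant are new.

## 2 Preliminaries

### 2.1 Markov Decision Processes

We consider a Markov decision process (MDP) with horizon $T$, a finite set $\mathcal A$ of at least two actions, and rewards in $[0,1]$. The state includes the time step, and any discounting is absorbed into the rewards. A contextual bandit has $T=1$.

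The evaluation policy $\pi_e$ has expected return $\rho$, action-value function $Q$ and value function $V$, with $V(x_T)=0$. A *model* is a bounded function $f(x,a)$, and $V_f(x)=\sum_a\pi_e(a|x)f(x,a)$.

### 2.2 Off-policy Evaluation with an Inexact Behavior Policy

We observe $n$ independent trajectories from an unknown policy $\pi_b$. We are given $\pi_e$, a model class $\mathcal F$, and a nominal policy $\hat\pi_b$ whose probabilities are bounded away from zero.

**Assumption 1 (Relative Error).** The ratio $\lambda(x,a)=\pi_b(a|x)/\hat\pi_b(a|x)$ satisfies $|\lambda-1|\le\varepsilon$ everywhere.

All importance ratios are nominal: $\omega=\pi_e/\hat\pi_b$, $\omega_t=\omega(x_t,a_t)$ and $\omega_{s:t}=\omega_s\cdots\omega_t$. Empty products equal one. We write $\mathbb E$ for expectation under $\pi_b$. We write $\hat{\mathbb E}$ and $\hat{\mathbb V}$ for expectation and variance under $\hat\pi_b$ in the same MDP. At a state $x$, functions of the action have inner product

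$$\langle y,y'\rangle=\sum_a\hat\pi_b(a|x)\,y(a)y'(a)$$

and norm $\|\cdot\|$. In particular, $\lambda_t=\lambda(x_t,\cdot)$ satisfies $\langle\lambda_t,1\rangle=1$.

We split the weighted error of a model at step $t$ into its mean over actions and a remainder:

$$h_t=\omega_{0:t-1}\,\omega(x_t,\cdot)\,(f-Q)(x_t,\cdot),\qquad \bar h_t=\langle h_t,1\rangle,\qquad h_t^\circ=h_t-\bar h_t.$$

The sizes of the two parts are

$$\sigma(f)^2=\sum_{t=0}^{T-1}\hat{\mathbb E}\|h_t^\circ\|^2,\qquad \tau(f)^2=\sum_{t=0}^{T-1}\hat{\mathbb E}\,\bar h_t^2 .$$

Since $\bar h_t=\omega_{0:t-1}(V_f-V)(x_t)$, the number $\tau(f)$ measures the error in state values.

## 3 Existing Approaches under an Inexact Behavior Policy

### 3.1 Doubly Robust Estimators

The DR estimator with model $f$ is the sample mean of

$$D_f=\sum_{t=0}^{T-1}\Big[\omega_{0:t}\big(r_t-f(x_t,a_t)\big)+\omega_{0:t-1}V_f(x_t)\Big].$$

We will also adjust its weights. A *correction* $w$ consists of bounded positive functions $w_t(\cdot)$ of the action, each determined by the history up to $x_t$. Let $D_f^w$ be $D_f$ with every $\omega_t$ replaced by $\omega_tw_t(a_t)$. The following identities are forms of the standard DR variance and bias formulas.

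**Proposition 1.** *For every model,*

$$\hat{\mathbb V}(D_f)=\hat{\mathbb V}(D_Q)+\sigma(f)^2.\tag{1}$$

*For every correction, with $e_t=\lambda_tw_t-1$ and $\Lambda_t=\prod_{s\le t}(1+e_s(a_s))$,*

$$\mathbb E D_f^w-\rho=-\sum_{t=0}^{T-1}\hat{\mathbb E}\Big[\Lambda_{t-1}\big(\langle e_t,h_t^\circ\rangle+\langle e_t,1\rangle\bar h_t\big)\Big].\tag{2}$$

*Proof.* See Appendix A. ∎

Without a correction, $\langle e_t,1\rangle=0$ and $\hat{\mathbb E}\Lambda_{t-1}^2\le(1+\varepsilon^2)^t$. Cauchy–Schwarz then gives

$$|\mathbb ED_f-\rho|\le \varepsilon\sqrt T\,e^{\varepsilon^2T/2}\,\sigma(f).\tag{3}$$

Thus the model with the least variance also has the best bias guarantee, and $\tau(f)$ affects neither. An ideal extension of MRDR would attain (3) for the best model in $\mathcal F$.

### 3.2 More Robust Doubly Robust Estimators

The *control variate* of a model is $C_f(x,a)=\omega(x,a)f(x,a)-V_f(x)$. Up to terms free of $f$, the MRDR loss of a trajectory is

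$$\sum_{t=0}^{T-1}\omega_{0:t-1}^2\,\omega_t\Big(\|C_f(x_t,\cdot)\|^2-2\bar R_t\,C_f(x_t,a_t)\Big),\qquad \bar R_t=\sum_{s=t}^{T-1}\omega_{t+1:s}r_s.\tag{4}$$

In a bandit with deterministic $\pi_e$, this is weighted least squares, which preserves double robustness. Stochastic policies behave differently.

**Example 1.** Take one state per step, actions $\pm1$, and all rewards equal to one. Let $\pi_e=\hat\pi_b$ be uniform and $\pi_b(a|x)=(1+\varepsilon a)/2$. The class $f_\beta(x_t,a)=T-t+\beta_ta$ contains $Q$, at $\beta=0$. The expectation of (4) is $\sum_t[\beta_t^2-2\varepsilon(T-t)\beta_t]$, which is minimized at $\beta_t=\varepsilon(T-t)$. The resulting estimator has mean

$$T-\varepsilon^2T(T+1)/2,$$

although $\rho=T$.

Both $D_f=\sum_t[\omega_{0:t}r_t-\omega_{0:t-1}C_f(x_t,a_t)]$ and (4) involve the model only through $C_f$. We call an estimator *control-variate based* if it uses $\mathcal F$ only through the indexed family $(C_f)$. This includes MRDR. It also includes the MRDR0 variant of Farajtabar et al., which minimizes the empirical second moment of $D_f$.

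## 4 Limits of More Robust Doubly Robust Estimators

### 4.1 Limits of Loss Functions for Contextual Bandits

We first ask whether a better loss could repair MRDR. In this subsection $T=1$, classes are finite, and models and mean rewards take values in $(0,1)$.

A *smooth loss* is a function $\ell(x,a,r,q)$ that is twice continuously differentiable in $q\in(0,1)^{\mathcal A}$. It may depend on $\pi_e$ and $\hat\pi_b$ in any way, but not on the class or on an earlier fit. It selects the models in $\mathcal F$ that minimize the risk $\mathbb E\,\ell(x,a,r,f(x,\cdot))$. The next two definitions range over all classes and bandits for which these risks are finite.

- The loss is *doubly robust* if every selected model $f$ has $\mathbb ED_f=\rho$ whenever $Q\in\mathcal F$ and Assumption 1 holds.
- Its *price* is the supremum of $\hat{\mathbb V}(D_f)/\min_{g\in\mathcal F}\hat{\mathbb V}(D_g)$ over selected models $f$ when $\pi_b=\hat\pi_b$, with $0/0=1$.

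The MRDR loss has price one by construction.

At a context $x$, let $S$ be the support of $\pi_e(\cdot|x)$, and set

$$p=\hat\pi_b(S|x),\qquad p_1=\max\Big\{\frac p2,\ \max_{a\in S}\hat\pi_b(a|x)\Big\},\qquad p_2=p-p_1,$$

$$\varrho=\sqrt{\frac{p_1p_2}{(1-p_1)(1-p_2)}},\qquad \kappa(x)=\frac{1+\varrho}{1-\varrho}\in[1,\infty].$$

**Theorem 1.** *For every $\pi_e$, $\hat\pi_b$ and $\varepsilon\in(0,1)$, the least price of a doubly robust smooth loss is $\sup_x\kappa(x)$. A weighted squared loss attains it.*

*Proof.* See Appendix B. ∎

We have $\kappa(x)=1$ exactly when $\pi_e(\cdot|x)$ is deterministic, and $\kappa(x)=\infty$ exactly when it has full support. Deterministic policies are therefore the only ones for which a smooth loss can always minimize variance and remain doubly robust. The price does not shrink with $\varepsilon$.

The proof uses the symmetry of second derivatives in the manner of Osband's principle (Fissler & Ziegel, 2016). Dimitriadis et al. (2020) found a gap between losses and estimating equations for a related reason. Estimating equations and multi-stage fits lie outside Theorem 1, so we turn next to arbitrary estimators.

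### 4.2 Limits of All Estimators for Reinforcement Learning

A *design* specifies the state and action spaces, $\pi_e$, $\hat\pi_b$ and a finite class $\mathcal F$. An *instance* is an MDP and a behavior policy such that Assumption 1 holds and some $f\in\mathcal F$ has $\sigma(f)\le\sigma$ and $\tau(f)\le\tau$. The minimax error of the design is

$$\mathcal R_n=\inf_{\hat\rho}\ \sup_{\text{instances}}\ \mathbb E|\hat\rho-\rho|.$$

Define

$$B=\varepsilon\sqrt T\max_{0\le u\le1}\sqrt{1-u^2}\,(\sigma+\varepsilon\tau u).$$

Taking $u=1/\sqrt2$ for the first inequality, we have

$$\tfrac12\sqrt T(\varepsilon\sigma+\varepsilon^2\tau)\le B\le\sqrt T(\varepsilon\sigma+\tfrac12\varepsilon^2\tau).\tag{5}$$

**Theorem 2.** *Let $T\ge1$, $0<\varepsilon\le1/4$, and $\sigma,\tau\ge0$ with $\sigma+\tau\le\sqrt T/6$. There is a design with two actions and two models for which $\mathcal R_n\ge B$ for every $n$.*

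*Proof.* See Appendix C.1. ∎

When $\sigma=0$, one of the two models is ideal: by (1) and (2), it has no excess variance and no bias. Yet no amount of data brings the worst-case error below $\varepsilon^2\tau\sqrt T/2$. Hence no estimator attains (3) for the best model, even up to a constant factor.

The construction splits the error in the behavior policy in two. A hidden part is correlated with the state values, and makes the two models indistinguishable although their control variates differ by order $\varepsilon\tau$. A visible part turns that difference into a bias of order $\varepsilon^2\tau$. The variable $u$ is the share of the visible part. Hiding signs in a large state space goes back to Robins & Ritov (1997), and the case $u=0$ is the known product bound.

**Corollary 1.** *Let $0<\varepsilon\le1/4$, and let $\pi_e=\hat\pi_b$ be uniform on two actions. For every $n$, every control-variate based estimator has worst-case expected absolute error at least $\varepsilon^2T/12$. The worst case is over MDPs, behavior policies satisfying Assumption 1, and two-model classes that contain $Q$.*

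*Proof.* See Appendix C.1. ∎

The failure of double robustness in Example 1 therefore cannot be removed by any tuning that looks only at control variates. The next result shows that the constant in Theorem 2 is sharp.

**Theorem 3.** *There is an absolute constant $c$ such that, for $0<\varepsilon^2T\le1/20$, all $\sigma,\tau\ge0$ and every design,*

$$\limsup_{n\to\infty}\mathcal R_n\le\big(1+c(\varepsilon^2T)^{1/4}\big)B.$$

*Proof.* See Appendix C.2. ∎

The estimator behind Theorem 3 re-estimates action probabilities from histories, as in Hanna et al. (2019), after reducing each state to its policy and model values. It may need a very large sample.

### 4.3 A Finite-Sample Safeguard for MRDR

We now give up the sharp constant in exchange for a sampling error that is logarithmic in $K=|\mathcal F|$.

**Tilted weights.** For an ordered pair of models $(f,g)$ and a state $x$, let $y=\omega(x,\cdot)(f-g)(x,\cdot)$. Let $m$ be the smallest median of $y$ under $\hat\pi_b(\cdot|x)$. Set $s(a)=\operatorname{sign}(y(a)-m)$ where $y(a)\ne m$. On the remaining actions, let $s$ be the constant that makes $\langle s,1\rangle=0$. This constant lies in $[-1,1]$ because $m$ is a median. Define

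$$w^{fg}(x,a)=1-2\varepsilon s(a)-2\varepsilon^2\operatorname{sign}(m).$$

Let $\mathcal W$ be the set of these corrections. It contains $w^{ff}=1$.

**Clipping.** Let $\hat J(f,w)$ be the sample mean of $D_f^w$, and put

$$L=\max_{f\in\mathcal F}\min_{w\in\mathcal W}\hat J(f,w),\qquad U=\min_{f\in\mathcal F}\max_{w\in\mathcal W}\hat J(f,w).$$

Let $G$ be a known bound on all $|D_f^w|$. For a confidence parameter $\delta\in(0,1)$, set $\zeta=G\sqrt{2\log(2K^3/\delta)/n}$. If MRDR selects $\hat f\in\mathcal F$, its estimate is $\hat J(\hat f,1)$. We replace it by

$$\tilde\rho=\operatorname{median}\big\{L-2\zeta,\ \hat J(\hat f,1),\ U+2\zeta\big\}.$$

**Theorem 4.** *Let Assumption 1 hold with a known $\varepsilon\le1/4$, and let $\mathcal F$ be finite. With probability at least $1-\delta$,*

$$|\tilde\rho-\rho|\le \sqrt T\,e^{13\varepsilon^2T}\min_{f\in\mathcal F}\big(5\varepsilon\sigma(f)+4\varepsilon^2\tau(f)\big)+3\zeta .$$

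*On the same event, if $\pi_b=\hat\pi_b$, then $\tilde\rho$ equals the MRDR estimate.*

*Proof.* See Appendix D. ∎

The estimator does not need $\sigma$ or $\tau$. If $Q\in\mathcal F$, its error is at most $3\zeta$, so double robustness is restored within Assumption 1. It escapes Corollary 1 because $m$ and $D_f^w$ depend on more than the control variates. As usual for trajectory weights, $G$ can be exponential in $T$.

Pairwise min–max estimates appear in Juditsky & Nemirovski (2020), min–max value intervals in Jiang & Huang (2020), and quantile-based tilts in sensitivity analysis (Dorn & Guo, 2023). Here the tilt is centered up to order $\varepsilon^2$, which keeps $\tau$ out of the first-order term.

## 5 Examples

The numbers in this section come from the formulas above and involve no simulation.

**Contextual bandit.** Let $\hat\pi_b$ be uniform on ten actions. Theorem 1 gives the following prices.

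| Actions in the support of $\pi_e$ | 1 | 2 | 5 | 9 | 10 |
|---|---|---|---|---|---|
| Least price of a doubly robust smooth loss | 1 | 1.25 | 2 | 10 | ∞ |

The softened evaluation policies in the bandit experiments of Farajtabar et al. have full support, so their price is infinite. The price is a worst-case ratio, which our proof approaches on problems with small variance.

**Reinforcement learning.** In Example 1, take $T=250$ and $\varepsilon=0.05$, so that actions believed to be equally likely have probabilities $0.525$ and $0.475$. The true value is $250$, and the MRDR estimate tends to about $171.6$.

## 6 Conclusions

We studied variance-minimizing DR estimation when the behavior policy has relative error $\varepsilon$. In bandits, a smooth per-sample loss can keep both least variance and double robustness only for deterministic evaluation policies. For finite classes, small $\varepsilon^2T$ and $\sigma+\tau\le\sqrt T/6$, we found the worst-case large-sample error of the best estimator, including its leading constant.

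Three questions remain: **1)** the minimax error when $\varepsilon^2T$ is large, **2)** whether the sharp constant can be attained with sample size polynomial in $\log K$ and without knowing $\varepsilon$, and **3)** whether the bound $\varepsilon^2T$ in Corollary 1 can be raised to the order $\varepsilon^2T^2$ of Example 1 when $\varepsilon^2T$ is small.

## A Proofs of Section 3.1

Write $w_{0:t}=\prod_{s\le t}w_s(a_s)$. Rearranging the definition gives

$$D_Q^w=V(x_0)+\sum_t\omega_{0:t}w_{0:t}\big(r_t+V(x_{t+1})-Q(x_t,a_t)\big),$$

$$D_f^w-D_Q^w=-\sum_tw_{0:t-1}\big(w_t(a_t)h_t(a_t)-\bar h_t\big).$$

Each term of the first sum has mean zero given the history up to $a_t$, under any behavior policy. Hence $\mathbb ED_Q^w=\rho$.

Given the history up to $x_t$, term $t$ of the second sum has mean $w_{0:t-1}\langle e_t,h_t\rangle$ under $\pi_b$. Changing the law of the earlier actions from $\pi_b$ to $\hat\pi_b$ turns $w_{0:t-1}$ into $\Lambda_{t-1}$. This proves (2).

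For (1), take $w=1$ and work under $\hat\pi_b$. The terms of the second sum become $h_t^\circ(a_t)$, with conditional mean zero and conditional second moment $\|h_t^\circ\|^2$. Together with $V(x_0)-\rho$ and the terms of the first sum, they are martingale differences for the filtration that reveals actions and transitions in turn. Their variances add. ∎

## B Proofs of Section 4.1

Fix a context and omit it from the notation. On $\mathbb R^S$, put $\psi_a=\sqrt{\hat\pi_b(a)}$ and $N=I-\psi\psi^\top$. To a model error $\Delta=f-Q$, associate the vector $z_a=\psi_a\omega(a)\Delta(a)$. Then $\|h_0^\circ\|^2=z^\top Nz$.

### B.1 A Diagonal Scaling Lemma

**Lemma 1.** *(i) For every positive diagonal $W$, the ratio of the largest to the smallest value of $z^\top Nz$ on $\{z^\top Wz=1\}$ is at least $\kappa$. (ii) If $\kappa<\infty$, some positive diagonal $W$ satisfies $W\preceq N\preceq\kappa W$.*

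*Proof.* The case $|S|=1$ is immediate, so let $|S|\ge2$.

*Case $p_1=p/2$.* Here $\kappa=1/(1-p)$. The eigenvalues of $N$ are $1$ and $1-p$, so $W=(1-p)I$ proves (ii).

None of the numbers $\psi_a^2$ exceeds the sum of the others. They are therefore the side lengths of a closed, possibly degenerate polygon, so $\sum_a\psi_a^2e^{i\theta_a}=0$ for some angles $\theta_a$. The vectors $z_a=\psi_a\cos\theta_a$ and $z'_a=\psi_a\sin\theta_a$ are orthogonal to $\psi$, and

$$z^\top Nz+z'^\top Nz'=p,\qquad z^\top Wz+z'^\top Wz'=\psi^\top W\psi .$$

The largest value is thus at least $p/\psi^\top W\psi$. The vector $\psi$ shows that the smallest is at most $p(1-p)/\psi^\top W\psi$. This proves (i).

*Case $p_1>p/2$.* Write $\psi=\sqrt{p_1}\,y_1+\sqrt{p_2}\,y_2$. Here $y_1$ is the coordinate vector of the most likely action in $S$, and $y_2$ is a unit vector supported on the others. The vectors

$$z_\pm=y_1/\sqrt{1-p_1}\pm y_2/\sqrt{1-p_2}$$

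have equal $W$-norms for every diagonal $W$, and $z_\pm^\top Nz_\pm=2(1\mp\varrho)$. This proves (i).

Let $W_0$ be diagonal, with entry $1-p_1$ at that action and $1-p_2$ elsewhere. The matrix $W_0^{-1/2}NW_0^{-1/2}$ has eigenvalues $1\pm\varrho$ on the span of $y_1,y_2$. On the orthogonal complement its eigenvalue is $1+p_2/(1-p_2)$, which lies in $[1,1+\varrho]$ because $p_2\le p_1$. Hence $W=(1-\varrho)W_0$ proves (ii). ∎

### B.2 Proof of Theorem 1

**Upper bound.** Any squared loss with positive weights on $S$ is doubly robust. Indeed, if $Q\in\mathcal F$, every minimizer equals $Q$ on $S$ at almost every context. This settles the case $\bar\kappa=\sup_x\kappa(x)=\infty$.

Otherwise, take $W$ from Lemma 1(ii) at each context. Let $\ell=W_{aa}\,\omega(a)^2(q_a-r)^2$ for $a\in S$, and $\ell=0$ elsewhere. Under $\hat\pi_b$, the risk of $f$ is a constant plus $\hat{\mathbb E}[z_f^\top Wz_f]$. For a minimizer $f$ and any $g\in\mathcal F$,

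$$\sigma(f)^2\le\bar\kappa\,\hat{\mathbb E}[z_f^\top Wz_f]\le\bar\kappa\,\hat{\mathbb E}[z_g^\top Wz_g]\le\bar\kappa\,\sigma(g)^2 .$$

By (1), the price is at most $\bar\kappa$.

**Lower bound.** Let $\ell$ be smooth and doubly robust. Consider bandits concentrated at one context, with finitely supported rewards. Let $R_\lambda(q)$ be the risk of the prediction vector $q$.

*Step 1: each action is stationary at the truth.* Suppose $\omega(q-Q)$ is not constant on $\mathcal A$. By (2), the bias of $q$ is $-\langle\lambda-1,\omega(q-Q)\rangle$, which is nonzero for a dense set of admissible $\lambda$. For those $\lambda$, double robustness on the class $\{Q,q\}$ requires

$$R_\lambda(q)>R_\lambda(Q).\tag{6}$$

Such $q$ are dense. By continuity, $Q$ minimizes $R_\lambda$ for every admissible $\lambda$, so $\nabla R_\lambda(Q)=0$. The admissible vectors $\pi_b$ span $\mathbb R^{\mathcal A}$, so the contribution of each action vanishes separately. Thus, for every $a$ and $q$,

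$$\mathbb E_r\nabla\ell(a,r,q)=0\quad\text{for every finitely supported law of }r\text{ with mean }q_a.\tag{7}$$

*Step 2: the loss separates across actions.* Fix $a$, and let $v(q)=\nabla\ell(a,0,q)-\nabla\ell(a,1,q)$. Apply (7) to the law on $\{0,1\}$, and then to a law on $\{0,r\}$ or $\{r,1\}$. This gives

$$\nabla\ell(a,r,q)=(q_a-r)\,v(q)\qquad\text{for all }r\in[0,1].$$

Both $v$ and $q_av$ are gradients of twice continuously differentiable functions. For $b\ne a$, we therefore have $\partial_bv_a=\partial_av_b$ and $q_a\partial_bv_a=v_b+q_a\partial_av_b$. It follows that $v_b=0$, and then that $\partial_bv_a=0$. So $v_a=c_a(q_a)$ for a continuous function $c_a$, and

$$R_\lambda(q)-R_\lambda(Q)=\sum_a\pi_b(a)\int_{Q_a}^{q_a}(t-Q_a)\,c_a(t)\,dt .$$

For $a\in S$, applying (6) to a change in coordinate $a$ alone shows that $c_a$ is positive somewhere.

*Step 3: a class on which the loss chooses badly.* Choose $Q$ with $c_a(Q_a)>0$ for every $a\in S$, and make the rewards deterministic. Then $\hat{\mathbb V}(D_Q)=0$. For $\Delta$ supported on $S$, as $\eta\to0$,

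$$R_1(Q+\eta\Delta)-R_1(Q)=\tfrac12\eta^2z^\top Wz+o(\eta^2),\qquad W_{aa}=c_a(Q_a)/\omega(a)^2,$$

with $W$ diagonal. The variance of this model is $\eta^2z^\top Nz$.

Let $\Delta$ and $\Delta'$ correspond to a minimizer and a maximizer in Lemma 1(i), and fix $\theta\in(0,1)$. For small $\eta$, the loss selects the second model of $\{Q+\eta\Delta,\ Q+\eta\theta\Delta'\}$. Its price is therefore at least $\theta^2\kappa(x)$. Let $\theta\to1$ and take the supremum over $x$. ∎

## C Proofs of Section 4.2

### C.1 Proofs of Theorem 2 and Corollary 1

**The instances.** The actions are $\pm1$, and $\pi_e=\hat\pi_b$ is uniform. The state at each step $t<T$ is $(t,y_t)$, where $y_t$ is uniform on $[0,1)$ and independent of the past.

Let $u$ attain the maximum in $B$. We may take $u\le1/\sqrt2$, because both $\sqrt{1-u^2}$ and $u\sqrt{1-u^2}$ decrease beyond that point. Put $v=\sqrt{1-u^2}$, $\sigma_1=\sigma/\sqrt T$ and $\tau_1=\tau/\sqrt T$.

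Divide $[0,1)$ into $M$ equal cells, and give cell $i$ a shift $\xi_i\in[0,1)$. For $y$ in cell $i$, set $s(y)=1$ if the fractional part of $My+\xi_i$ is below $(1+u)/2$, and $s(y)=-1$ otherwise. For every choice of shifts, $\tilde s=(s-u)/v$ satisfies

$$\mathbb E\tilde s=0,\qquad\mathbb E\tilde s^2=1,\qquad\mathbb E[s\tilde s]=v,\qquad|\tilde s|\le1+\sqrt2 .$$

Define

$$\lambda(y,a)=1+\varepsilon a\,s(y),\qquad b(a)=-\frac{\varepsilon v(\sigma_1-\tau_1a)}{1+\varepsilon ua},\qquad m(y,a)=(\sigma_1a-\tau_1)\tilde s(y)+b(a).$$

In world $j\in\{-1,1\}$, rewards are Bernoulli with mean $\frac12+j\,m(y,a)$. This is valid because

$$|m|\le\big(1+\sqrt2+\tfrac13\big)(\sigma_1+\tau_1)<\tfrac12 .$$

**Values and models.** The value in world $j$ is $\rho_j=T(\frac12+j\bar b)$, where

$$\bar b=\frac{b(1)+b(-1)}2=-\frac{\varepsilon v(\sigma_1+\varepsilon u\tau_1)}{1-\varepsilon^2u^2}.$$

Hence $|\rho_1-\rho_{-1}|/2=T|\bar b|\ge B$. The class consists of the two models

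$$f_j((t,y),a)=\tfrac12+j\,b(a)+(T-1-t)\big(\tfrac12+j\bar b\big),$$

which do not depend on $M$ or on the shifts. The action-value function in world $j$ is

$$Q_j=f_j+j(\sigma_1a-\tau_1)\tilde s(y).\tag{8}$$

So $\sigma(f_j)=\sigma$ and $\tau(f_j)=\tau$ in that world, and every choice of $j$, $M$ and shifts gives an instance.

**The worlds cannot be distinguished.** Draw the shifts independently and uniformly. The $nT$ observed points $y_t$ have the same law in both worlds. They lie in distinct cells, except with probability at most $(nT)^2/(2M)$.

Condition on points in distinct cells. Their signs are then independent with mean $u$, and for each action,

$$\mathbb E_s[(1+\varepsilon as)\,m]=\varepsilon av(\sigma_1a-\tau_1)+(1+\varepsilon ua)b(a)=0 .$$

The pairs $(a,r)$ are therefore independent, and each value has probability $(1+\varepsilon ua)/4$ in both worlds. The two mixture laws of the data are thus within $(nT)^2/(2M)$ in total variation.

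Every estimator satisfies $|\hat\rho-\rho_1|+|\hat\rho-\rho_{-1}|\ge2B$. Integrating against the minimum of the two laws shows that its average error is at least $B(1-(nT)^2/(2M))$. Letting $M\to\infty$ proves Theorem 2. ∎

**The corollary.** Take $\sigma=0$ and $\tau=\sqrt T/6$, so that $B=\varepsilon^2T/12$. Replace the class by $\{Q_1,Q_{-1}\}$, which contains the truth in either world. By (8), $Q_j-f_j$ does not depend on the action. Since $\omega=1$, we have $C_{Q_j}=C_{f_j}$. A control-variate based estimator receives the same input as before, so the same bound applies. ∎

**Remark.** The equality $\pi_e=\hat\pi_b$ is not essential. For $T=1$ and any $\pi_e$ with full support, divide $m$ and $b$ by $\omega(a)$ in the rewards and models. The same proof applies when $\sigma+\tau\le\min_a\omega(a)/6$.

### C.2 Proof of Theorem 3

Let $\phi(x)$ list $\pi_e(\cdot|x)$, $\hat\pi_b(\cdot|x)$ and $f(x,\cdot)$ for all $f\in\mathcal F$. We first assume that $\phi$ takes finitely many values and that $\varepsilon^2T\le1/16$.

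**The estimator.** Define the reduced history $H_t=(\phi(x_0),a_0,\dots,a_{t-1},\phi(x_t))$, and set

$$\bar\lambda_t=\mathbb E[\lambda_t\mid H_t],\qquad w_t=1/\bar\lambda_t .$$

Then $\Pr(a_t=a\mid H_t)=\hat\pi_b(a|x_t)\bar\lambda_t(a)$. Estimate $\bar\lambda_t$ from empirical frequencies on half of the data, clipped to $[1-\varepsilon,1+\varepsilon]$ and set to one at unseen histories. On the other half, average $D_0^w$ with the estimated correction, where $0$ is the zero model.

A history of probability $p$ has expected estimation error $O(\min\{1,(np)^{-1/2}\})$. There are finitely many histories, and all weights are bounded. The estimator is therefore within $O(n^{-1/2})$ of $\mathbb ED_0^w$ in mean absolute error, uniformly over the instances of the design.

For $f\in\mathcal F$, the variable $w_t(a_t)\omega_tf(x_t,a_t)-V_f(x_t)$ has mean zero given $H_t$. The earlier weights are functions of $H_t$. Hence $\mathbb ED_0^w=\mathbb ED_f^w$, and we may apply (2) to a model with $\sigma(f)\le\sigma$ and $\tau(f)\le\tau$.

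**Visible and hidden errors.** Let $\mu_t=\bar\lambda_t-1$, $\nu_t=\lambda_t-\bar\lambda_t$ and $Z_t=\|\mu_t\|^2/\varepsilon^2\in[0,1]$. Then $\langle\nu_t,1\rangle=0$, $\|\nu_t\|\le2\varepsilon$, and

$$\mathbb E\big[\|\nu_t\|^2\mid H_t\big]=\mathbb E\big[\|\lambda_t-1\|^2\mid H_t\big]-\|\mu_t\|^2\le\varepsilon^2(1-Z_t).\tag{9}$$

We have $e_t=\nu_t/\bar\lambda_t$ and $\langle e_t,1\rangle=-\langle\nu_t,\mu_t/\bar\lambda_t\rangle$, so

$$\|e_t\|\le\frac{\|\nu_t\|}{1-\varepsilon},\qquad|\langle e_t,1\rangle|\le\frac{\varepsilon\sqrt{Z_t}\,\|\nu_t\|}{1-\varepsilon}.\tag{10}$$

By (2), (10) and Cauchy–Schwarz,

$$(1-\varepsilon)\,|\mathbb ED_f^w-\rho|\le\sigma\Big(\sum_t\hat{\mathbb E}\big[\Lambda_{t-1}^2\|\nu_t\|^2\big]\Big)^{1/2}+\varepsilon\tau\Big(\sum_t\hat{\mathbb E}\big[\Lambda_{t-1}^2Z_t\|\nu_t\|^2\big]\Big)^{1/2}.\tag{11}$$

**Removing the products.** The implied constants in this step are absolute. By (10), the first two conditional moments of $1+e_t(a_t)$ under $\hat\pi_b$ are $1+O(\varepsilon^2)$. It follows that $\hat{\mathbb E}(\Lambda_{t-1}-1)^2=O(\varepsilon^2T)$. Both $\hat{\mathbb E}|\Lambda_{t-1}-1|$ and $\hat{\mathbb E}|\Lambda_{t-1}^2-\Lambda_{t-1}|$ are then $O(\varepsilon\sqrt T)$.

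Let $g\in[0,1]$ be a function of $H_t$. Since $w_{0:t-1}$ is also a function of $H_t$, (9) gives

$$\hat{\mathbb E}\big[\Lambda_{t-1}g\|\nu_t\|^2\big]=\mathbb E\big[w_{0:t-1}g\|\nu_t\|^2\big]\le\varepsilon^2\,\hat{\mathbb E}\big[\Lambda_{t-1}g(1-Z_t)\big].$$

Consequently, for some $\eta=O(\varepsilon\sqrt T)$,

$$\hat{\mathbb E}\big[\Lambda_{t-1}^2g\|\nu_t\|^2\big]\le\varepsilon^2\big(\hat{\mathbb E}[g(1-Z_t)]+\eta\big).$$

Use this with $g=1$ and $g=Z_t$, and put $u^2=T^{-1}\sum_t\hat{\mathbb E}Z_t$. By concavity of $z(1-z)$, the right side of (11) is at most

$$\varepsilon\sqrt T\Big(\sigma\sqrt{1-u^2+\eta}+\varepsilon\tau\sqrt{u^2(1-u^2)+\eta}\Big)\le(1+2\sqrt\eta)B,$$

where the last step uses (5). Since $\varepsilon\le(\varepsilon^2T)^{1/4}$, this proves the claim for finitely valued $\phi$.

**General designs.** The map $\phi$ is bounded. Partition the states into finitely many cells on which it varies by at most $\alpha$. Replace $\pi_e$, $\hat\pi_b$ and the models by their values at a representative of each cell.

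Because $\hat\pi_b$ is bounded below, Assumption 1 now holds with $\varepsilon+O(\alpha)$. The quantities $\rho$, $Q$ and $h_t$ change uniformly by $O(\alpha)$, and the nominal trajectory law changes by $O(\alpha)$ in total variation. So $\sigma(f)^2$ and $\tau(f)^2$ also change by $O(\alpha)$. These constants depend only on the design and $T$.

For small $\alpha$, the first part applies, since $\varepsilon^2T\le1/20<1/16$. Let $n\to\infty$ and then $\alpha\to0$, using the continuity of $B$. ∎

## D Proofs of Section 4.3

Write $J(f,w)=\mathbb ED_f^w$. All corrections in $\mathcal W$ are positive, because $2\varepsilon+2\varepsilon^2\le5/8$.

**Every tilt preserves a good model.** Fix a state and a tilt, and let $d=\lambda-1$ and $k=\operatorname{sign}(m)$. Then $e=\lambda w-1$ satisfies

$$e=d-2\varepsilon\lambda(s+\varepsilon k),\qquad\langle e,1\rangle=-2\varepsilon\langle d,s\rangle-2\varepsilon^2k.\tag{12}$$

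Thus $|e|\le\varepsilon+2\varepsilon(1+\varepsilon)^2\le33\varepsilon/8$ and $|\langle e,1\rangle|\le4\varepsilon^2$. It follows that $\|1+e\|^2\le1+26\varepsilon^2$, so $\hat{\mathbb E}\Lambda_{t-1}^2\le e^{26\varepsilon^2T}$. By (2) and Cauchy–Schwarz, for all $f\in\mathcal F$ and $w\in\mathcal W$,

$$|J(f,w)-\rho|\le b(f):=\sqrt T\,e^{13\varepsilon^2T}\big(5\varepsilon\sigma(f)+4\varepsilon^2\tau(f)\big).\tag{13}$$

**Each tilt orders its own pair.** Take $w=w^{fg}$. At an action with $y(a)\ne m$, (12) gives

$$e(a)s(a)\le\varepsilon-2\varepsilon(1-\varepsilon)^2\le0 .$$

Hence $\langle e,y-m\rangle\le0$. Also $m\langle e,1\rangle\le2\varepsilon^2|m|-2\varepsilon^2|m|=0$. Adding the two gives $\langle e,y\rangle\le0$.

Given the history up to $x_t$, term $t$ of $D_f^w-D_g^w$ has mean $-\omega_{0:t-1}w_{0:t-1}\langle e,y\rangle\ge0$. Therefore

$$J(f,w^{fg})\ge J(g,w^{fg}).\tag{14}$$

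**The endpoints are accurate.** Let $f^*$ minimize $b$. By (13), $\max_wJ(f^*,w)\le\rho+b(f^*)$. By (13) and (14), every $f$ satisfies

$$\max_wJ(f,w)\ge J(f,w^{ff^*})\ge J(f^*,w^{ff^*})\ge\rho-b(f^*).$$

So $\min_f\max_wJ$ is within $b(f^*)$ of $\rho$. The same argument with $w^{f^*f}$ applies to $\max_f\min_wJ$.

By Hoeffding's inequality and a union bound over at most $K^3$ pairs $(f,w)$, all $|\hat J-J|$ are at most $\zeta$ with probability at least $1-\delta$. On this event, $L-2\zeta$ and $U+2\zeta$ are both within $b(f^*)+3\zeta$ of $\rho$. The median of three numbers lies between any two of them, which proves the error bound.

Finally, suppose $\pi_b=\hat\pi_b$. Then $J(f,1)=\rho$ for every $f$. Since $1\in\mathcal W$, on the same event

$$L-2\zeta\le\rho-\zeta\le\hat J(\hat f,1)\le\rho+\zeta\le U+2\zeta .$$

The median is then the MRDR estimate. ∎
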